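# Tight Regret Bounds for Single-Pass Locally Private Online Federated Learning With Quasar-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret that local differential privacy (LDP) forces on high-dimensional online federated learning when each loss is discarded after use. For smooth, strongly quasar-convex problems, Zhang, Zhu, Fay and Johansson obtained dynamic regret of order $(T\ln^2T)^{1/3}$ over $T$ steps. We prove that no single-pass first-order algorithm improves on $T^{1/3}$ until the regret reaches a ceiling proportional to the square root of the condition number. This holds even for two learners and losses fixed in advance whose round averages share one minimizer. A restarted algorithm matches the bound up to constants when the quasar parameter $\alpha$ is fixed. As $\alpha\to0$, the cost of privacy scales as $1/\alpha$ up to a logarithm. We also show that independent Gaussian noise forces regret of order $\sqrt T$ on every optimizer.

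## I. Introduction

This paper concerns online federated learning (OFL). Each of $n$ learners sees a stream of $T=R\tau$ losses on $\mathbb R^d$, and a server releases a model at the start of each of $R$ rounds. Losses are thrown away after use. The server is not trusted, so all communication must satisfy $(\epsilon,\delta)$-LDP.

Zhang, Zhu, Fay and Johansson [1] studied $L$-smooth losses with gradients bounded by $B$ whose round averages are $(\alpha,\mu)$-strongly quasar-convex. This class includes nonconvex functions. Let $D$ bound the norm of the minimizers, let $C_R$ measure their drift, and put
$$\nu=\frac B\epsilon\sqrt{\frac{d\ln(1/\delta)}{n}},\qquad \kappa=\frac L\mu .$$
With optimized step sizes, Lemmas IV.8 and IV.9 of [1] bound the dynamic regret under correlated noise by
$$\mathcal O\Big(\alpha^{-2}\tau L(D^2+C_R)+\alpha^{-4/3}(LD^4\nu^2T\ln^2T)^{1/3}\Big).$$
The second term is the cost of privacy. It grows with $T$ even when $C_R=0$, in which case one point minimizes every round and the nonprivate regret is bounded. Offline lower bounds account for a cost of order at most $\nu D$. One might therefore suspect that the cube root is an artifact of noisy gradient descent. We show that it is not.

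### A. Contributions

The cost of privacy is governed by
$$\Phi(\nu)=\min\big\{(LD^4\nu^2T)^{1/3},\ \nu D\sqrt\kappa\big\}.$$
Our main result is a lower bound $\Omega(\Phi(\nu)/\alpha)$ in high dimension, with $C_R=0$. It allows arbitrary privacy mechanisms, unlimited interaction and noiseless local updates. We match it up to a factor $\ln(2/\alpha)$, and we prove a larger lower bound for Gaussian mechanisms with few bands. Table I summarizes the rates, and Section IV gives the parameter ranges.

**Table I. Privacy term of the regret**

| Work | Algorithms | Bound | Rate |
|---|---|---|---|
| [1] | Correlated noise | Upper | $\alpha^{-4/3}(LD^4\nu^2T\ln^2T)^{1/3}$ |
| [1] | Independent noise | Upper | $\alpha^{-1}\nu D\sqrt T$ |
| Theorem IV.6 | All single-pass | Lower | $\alpha^{-1}\Phi(\nu)$ |
| Theorem IV.7 | Algorithm 1 | Upper | $\alpha^{-1}\Phi(\nu\ln(2/\alpha))$ |
| Theorem IV.9 | $m$-banded, large $\kappa$ | Lower | $\alpha^{-1}\nu D\sqrt{T/m}$ |

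### B. Related Work

*1) Private online learning:* Asi et al. [2] proved regret $\widetilde{\mathcal O}((dT)^{1/3}\epsilon^{-2/3})$ for a trusted curator when every individual smooth convex loss vanishes at a common point. Our lower bound concerns the setting of [1], where only averages share a minimizer. The published bounds that we know of in comparable settings come from offline optimization [3], [4], and their privacy terms do not grow with $T$. A $T^{1/3}$ lower bound is known for a class of low-switching experts algorithms [5], and logarithmic bounds are known for online classification [6].

*2) Oracle lower bounds:* The closest work is by Menart and Nikolov [7]. For nonsmooth offline problems, they force an optimizer to learn many random directions, each at an information cost of order $d$. We use the same principle. Their privatizer answers one nonadaptive batch of queries at a time under concentrated privacy. Here only the full transcript is private, and learners may query adaptively without publishing anything. Hiding part of a function in a random direction is standard [8]. Embedding many estimation problems in one private stream appears in [9].

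*3) Private estimation:* Federated lower bounds often use the van Trees inequality [10], [11], which controls mean squared error. We need a version in probability, for inputs that cancel exactly across learners. Our proof borrows the product structure of protocols [12], a max-information argument [13], and record replication to gain the factor $\ln(1/\delta)$ [14].

*4) Correlated noise:* Our algorithm uses tree aggregation [15], [16]. Restarting a virtual sequence about every $1/(\eta L)$ steps, where $\eta$ is the step size, is due to Koloskova et al. [17]. Correlated and independent noise were separated for gradient descent on linear regression in [18]. An offline upper bound proportional to $1/\alpha$ appears in [19].

**Notation.** We write $\Lambda=\ln(1/\delta)$ and $(a)_+=\max\{a,0\}$. The map $\operatorname{proj}_\rho$ projects onto the centered ball of radius $\rho$, $\Delta$ is the Laplacian, and $\operatorname{Var}$ is the trace of the covariance. A standard Gaussian $Z\in\mathbb R^d$ satisfies
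$$\Pr\big[\|Z\|\notin[\sqrt d/2,\,2\sqrt d]\big]\le2e^{-d/4}.\tag{1}$$

## II. Problem Formulation

**Online federated learning.** In round $r$, learner $i$ receives losses $f_i^{r,t}:\mathbb R^d\to\mathbb R$ for $0\le t<\tau$. All losses are fixed in advance. Each is *admissible*: its gradient is $L$-Lipschitz on $\mathbb R^d$ and has norm at most $B$ on $\mathcal X=\{\|x\|\le D\}$. If $f^r$ is the average of the $n\tau$ losses of round $r$, then
$$\operatorname{Regret}_d=\tau\sum_{r=0}^{R-1}\big(f^r(x^r)-\min f^r\big).$$

**Definition II.1.** A *single-pass algorithm* is a protocol among the server and the learners, each with independent private coins, that obeys the following rules.

1. During round $r$, and only then, learner $i$ may query the value and gradient of any $f_i^{r,t}$ at any point. Queries may be adaptive, and answers may be stored forever. There are at most $Q$ queries in total, where $Q\ge nT$.
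2. The parties may exchange finitely many messages in each round. Messages are finite bit strings seen by everyone. The transcript so far determines who speaks next and when a round ends.
3. The model $x^r\in\mathbb R^d$ is a function of the transcript of earlier rounds.

**Privacy threat model.** As in [1], the server and eavesdroppers see all messages.

**Definition II.2.** The algorithm is $(\epsilon,\delta)$-LDP if its transcripts $\Pi,\Pi'$ on any two admissible inputs that differ in one loss satisfy $\Pr[\Pi\in O]\le e^\epsilon\Pr[\Pi'\in O]+\delta$ for every set $O$.

## III. Algorithm

The algorithm that attains the lower bound runs in epochs of $S$ blocks and holds the model fixed within a block. Set
$$S=2^{\lceil\log_2(4/\alpha)\rceil},\quad h=1+\log_2S,\quad\eta=\frac1{LS},\quad\bar K=\min\Big\{\kappa,\Big(\frac{LDT}{h\nu}\Big)^{2/3}\Big\},$$
$$\lambda_j=\Big(1-\frac1{5\kappa}\Big)^{-j}\max\Big\{S,\frac{h\nu\sqrt{\bar K}}{\tau LD}\Big\},\qquad b_j=\lceil\lambda_j/S\rceil .$$

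**Algorithm 1.** If $\bar K<1$, always release $0$. Otherwise start from $\bar x_0=0$, and in epoch $j=0,1,\dots$ do the following.

1. Each learner opens a fresh binary tree with $S$ leaves. Set $G_0=0$.
2. For $l=0,\dots,S-1$:
   - The server releases $x_l=\operatorname{proj}_{9D}(\bar x_j-\eta G_l)$ for $b_j$ rounds.
   - Each learner stores in leaf $l$ the average of its $\tau b_j$ gradients at $x_l$.
   - Each learner publishes the sum at every newly completed node, with independent Gaussian noise of variance $162hB^2\Lambda/(\epsilon\tau b_j)^2$ per coordinate.
   - The server forms each learner's noisy sum of leaves $0,\dots,l$ from at most $h$ nodes. Their average is $G_{l+1}$.
3. Set $\bar x_{j+1}=\operatorname{proj}_D(\bar x_j-\eta G_S)$.

Rounding the messages finely is post-processing and changes the regret arbitrarily little, so we ignore it.

## IV. Analysis

### A. Preliminaries

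Throughout, $0<\alpha\le1$, $\kappa\ge4$, $B\ge4LD$, $0<\epsilon<1$ and $0<\delta\le1/2$. An *instance* is an admissible input that satisfies the next two assumptions.

**Assumption IV.1.** Each $f^r$ has a unique minimizer $x_r^\star$, which lies in $\mathcal X$, and for all $x$,
$$\langle\nabla f^r(x),x-x_r^\star\rangle\ge\alpha\big(f^r(x)-f^r(x_r^\star)\big)+\frac\mu2\|x-x_r^\star\|^2.\tag{2}$$

**Assumption IV.2.** The sum $\sum_rf^r$ has a unique minimizer $x^\star$, which lies in $\mathcal X$. We write $C_R=\sum_r\|x_r^\star-x^\star\|^2$.

These are the assumptions of [1] for unique minimizers, except that we bound gradients only on $\mathcal X$. Some such change is needed because (2) rules out a global gradient bound.

### B. Privacy-Utility Analysis

The lower bound makes a fixed minimizer look like a moving one. The first lemma builds a function that appears to be a quadratic centered at $y$, although its minimizer is $y+u$.

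**Lemma IV.3.** Let $K\ge\max\{16,1/\alpha\}$, $y\in\mathbb R^d$ and $u\ne0$. There is a function $W$ such that $H(x)=\frac18\|x-y\|^2+W(x)$ has the following properties.

(a) $\nabla H$ is $\frac58$-Lipschitz, the unique minimizer of $H$ is $y+u$, and $H$ satisfies (2) with $\mu=1/K$. If $\alpha=1$, then $H$ is $1/K$-strongly convex.

(b) If $\|x-y\|^2>4\langle x-y,u\rangle+80\|u\|^2/K$, then $W=0$ near $x$ and $H(x)-\min H\ge\|u\|^2/(32\alpha K)$.

*Proof.* See Appendix A.

We let $y$ take about $K$ random steps of length about $K^{-1/2}$, one per phase. A single query close to $y$ could expose the minimizer. We must therefore show that each step is hard to estimate with probability $1-\mathcal O(1/K)$. The next lemma is a van Trees inequality in probability.

**Lemma IV.4.** Suppose that, given $V$, the vector $\Theta\in\mathbb R^d$ has a smooth positive density $f_V$ that vanishes at infinity. Suppose that for some $\Gamma>0$ and $q\in(0,1)$,
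$$\mathbb E\big(-\Delta\ln f_V(\Theta)-\Gamma\big)_+\le q\Gamma .$$
Let $\mathcal B$ be a random union of at most $Q'$ balls of radius $d/(8\sqrt\Gamma)$, independent of $\Theta$ given $V$. Then $\Pr[\Theta\in\mathcal B]\le2q+4Q'2^{-d}/q$.

*Proof.* See Appendix B.

Each step of $y$ is hidden in the heterogeneity of the learners. To keep $C_R=0$, this heterogeneity must cancel exactly. Form $P=\lfloor n/2\rfloor$ pairs of learners $(a,+)$ and $(a,-)$. Split $N$ time steps into $J$ possibly empty groups of at most $k=\lfloor\Lambda/(6\epsilon)\rfloor$ steps. Draw independently
$$\theta^+,\theta^-\sim\mathcal N(0,s^2I),\qquad v_a\sim\mathcal N(0,I/J),\qquad\zeta_{a,j}\sim\mathcal N(0,I).$$
At every step of group $j$, learner $(a,\pm)$ receives
$$z=\theta^\pm+v_a\pm\zeta_{a,j}.\tag{3}$$
An unpaired learner receives $z=0$. At every step, the mean over learners is the same vector $\vartheta=\frac Pn(\theta^++\theta^-+2\bar v)$, where $\bar v=\frac1P\sum_av_a$.

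**Lemma IV.5.** Let $n\ge2$, $N\le T$, $J\le T$, $\delta\le(4nT)^{-3}$, $s<1$ and
$$2nJ^2\Lambda s^2\le d,\qquad PJs^2\ge112^2.\tag{4}$$
Consider a protocol on the inputs (3) whose transcript is $(\epsilon,\delta)$-differentially private under a change of one input vector. Suppose the parties name at most $2Q$ points, each computed from the transcript and one party's inputs and coins. These points need not be private. The probability that one of them lies within $s\sqrt d/100$ of $\vartheta$ is at most
$$4s^2+16Q2^{-d}/s^2+2e^{-d/4}.$$

*Proof.* See Appendix C.

Put $K_\star=\min\{\kappa,(LDT/\nu)^{2/3}\}$, so that $\Phi(\nu)=\nu D\sqrt{K_\star}$.

**Theorem IV.6 (Main theorem).** There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $\delta\le(4nT)^{-3}$. Let $K\in[1/\alpha,K_\star]$ satisfy $\tau LD\le c\nu\sqrt K$ and
$$cd\ge\Big(n+\frac{KB^2}{L^2D^2}\Big)\ln\frac Q\delta .\tag{5}$$
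Then every $(\epsilon,\delta)$-LDP single-pass algorithm has an instance with $C_R=0$ on which
$$\mathbb E\operatorname{Regret}_d\ge\frac{c\,\nu D\sqrt K}\alpha .$$
If $\alpha=1$, every individual loss of this instance is $\mu$-strongly convex.

*Proof.* See Appendix D.

**Theorem IV.7.** Algorithm 1 is $(\epsilon,\delta)$-LDP and makes at most one query per loss. On every instance, in every dimension,
$$\mathbb E\operatorname{Regret}_d\le\mathcal O\Big(\frac{\tau L(D^2+C_R)}{\alpha^2}+\frac{\Phi(h\nu)}\alpha\Big),\qquad h=\mathcal O(\ln(2/\alpha)).$$

*Proof.* See Appendix E.

**Corollary IV.8 (Minimax regret).** Let $n\ge2$, $\delta\le(4nT)^{-3}$, $T\ge\nu/(LD)$ and $0\le C\le RD^2$. Suppose (5) holds for $K=K_\star$. The minimax regret of $(\epsilon,\delta)$-LDP single-pass algorithms over instances with $C_R\le C$ is
$$\Theta\Big(\tau L(D^2+C)+\min\big\{(LD^4\nu^2T)^{1/3},\ \nu D\sqrt\kappa\big\}\Big),$$
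with constants that depend only on $\alpha$. If also $K_\star\ge1/\alpha$ and $\tau L(D^2+C)\le c\alpha\Phi(\nu)$, it lies between absolute multiples of $\Phi(\nu)/\alpha$ and $\Phi(\nu)\ln(2/\alpha)/\alpha$.

*Proof.* See Appendix F.

We draw three consequences.

- The exponent $1/3$ of [1] is optimal until $T\approx\nu\kappa^{3/2}/(LD)$. After that, the cost of privacy stops growing. The factor $(\ln T)^{2/3}$ can be removed throughout.
- The theorem covers a wide range of horizons. Take $n=2$, $\tau=1$ and $\kappa\ge d$, with $L,D,B,\epsilon,\alpha$ constant and $Q/\delta$ polynomial in $d$. Up to logarithms, $T$ may range from $\sqrt d$ to $d^2$, and the regret rises from the offline level $\sqrt d$ to $d$.
- For fixed $\alpha$, local updates do not improve the rate. The lower bound allows them, and Algorithm 1 does not use them.

### C. Correlated Versus Independent Noise

The comparison of the two kinds of noise in [1] is between upper bounds. We show that the gap is real. Fix a lower triangular matrix $\mathbf C\in\mathbb R^{T\times T}$ with columns of norm at most one and at most $m$ nonzero entries per row. In an *$m$-banded algorithm*, learner $i$ computes one gradient $g_{i,t}$ of its $t$-th loss and publishes
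$$\sum_{t'\le t}\mathbf C_{tt'}g_{i,t'}+\mathcal N(0,\sigma^2I),\qquad\sigma\ge B\sqrt\Lambda/\epsilon,$$
using fresh noise. Query points and models are arbitrary randomized functions of earlier messages. The independent-noise algorithm of [1] has this form with $m=1$.

**Theorem IV.9.** There is an absolute constant $c>0$ with the following property. Suppose that
$$\frac1\alpha\le K\le\min\Big\{\kappa,\frac{LD\sqrt{mT}}\nu\Big\},\qquad\tau L^2D^2\le\frac{c\nu^2K}m,\qquad cd\ge K\ln(4nT).$$
Then every $m$-banded algorithm has an instance with $C_R=0$ and $\mathbb E\operatorname{Regret}_d\ge c\nu^2K/(\alpha Lm)$. For $K=LD\sqrt{mT}/\nu$, this bound equals $c\nu D\sqrt{T/m}/\alpha$.

*Proof.* See Appendix G.

For large $\kappa$, the $\sqrt T$ rate of [1, Corollary IV.11] therefore cannot be improved by changing the optimizer. In this range, the cube-root rate needs $m=\Omega((\nu^2T/(LD)^2)^{1/3})$ bands.

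## V. Conclusions

In high dimension, the cost of local privacy in single-pass OFL grows as $T^{1/3}$ and then levels off at order $\nu D\sqrt\kappa$. We have not closed the factor $\ln(2/\alpha)$, nor determined how the nonprivate term depends on $\alpha$. The lower bound makes no claim about learners that revisit old losses or use secure aggregation.

## Appendix

### A. Proof of Lemma IV.3

Put $\beta=16/K\le1$ and $x^\star=y+u$. Let $W=W_1+W_2$, where
$$W_1(x)=-\int_{\|x-y-2u\|}^\infty\psi(t)\,dt,\qquad\psi(t)=\frac14\min\Big\{t,\frac{((2+\beta)\|u\|-t)_+}{1+\beta}\Big\},$$
$$W_2(x)=-\frac{\|u\|^2}{32\alpha K}\Big(1-\frac{\|x-x^\star\|^2}{\|u\|^2}\Big)_+^2 .$$
Both functions are radial and have Lipschitz gradients.

(a) At distance $t$ from its center, the Hessian of $W_1$ has eigenvalues $\psi'(t)$ and $\psi(t)/t$ almost everywhere. These lie in $[-\frac1{4(1+\beta)},\frac14]$. Hence $H_1=\frac18\|\cdot-y\|^2+W_1$ has Hessian eigenvalues in $[2/K,1/2]$. Since $\psi(\|u\|)=\|u\|/4$, we have $\nabla H_1(x^\star)=u/4-u/4=0$.

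Likewise, the Hessian of $W_2$ has eigenvalues in $[-\frac1{4\alpha K},\frac1{8\alpha K}]$. As $\alpha K\ge1$, this proves the smoothness claim and the strong convexity claim for $\alpha=1$. Both $H_1$ and $W_2$ are minimized at $x^\star$, and $H_1$ uniquely so. Inequality (2) follows by combining
$$\langle\nabla H_1(x),x-x^\star\rangle\ge H_1(x)-H_1(x^\star)+\frac{\|x-x^\star\|^2}K,$$
$$\langle\nabla W_2(x),x-x^\star\rangle\ge0,\qquad\alpha\big(W_2(x)-W_2(x^\star)\big)\le\frac{\|x-x^\star\|^2}{16K}.$$

(b) Both $W_1$ and $W_2$ vanish outside the closed ball with center $y+2u$ and radius $(2+\beta)\|u\|$. Since $4\beta+\beta^2\le80/K$, the hypothesis places $x$ outside this ball. There,
$$H(x)=H_1(x)\ge H_1(x^\star)=H(x^\star)+\frac{\|u\|^2}{32\alpha K}.\qquad∎$$

### B. Proof of Lemma IV.4

We use the Faber–Krahn inequality [20]: among bounded open sets of given volume, a ball minimizes the first Dirichlet eigenvalue. For a ball of radius $\rho$, this eigenvalue is at least $d^2/(4\rho^2)$. Indeed, every $g$ supported in that ball satisfies
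$$d\int g^2=-2\int g\,\langle x,\nabla g\rangle\le2\rho\|g\|_{L^2}\|\nabla g\|_{L^2}.$$

Let $\rho=d/(4\sqrt\Gamma)$, and let $1/t_0$ be the volume of a ball of radius $\rho$. Fix $V$, write $f=f_V$, and take $t\ge t_0$. The function $g=(\sqrt f-\sqrt t)_+$ is Lipschitz with compact support, and $\{g>0\}$ has volume at most $1/t_0$. Also $g^2\ge f/4$ where $f>4t$. Therefore
$$\int\|\nabla g\|^2\ge4\Gamma\int g^2\ge\Gamma\int_{f>4t}f .$$
Integration by parts gives
$$4\int\|\nabla g\|^2=\int\langle\nabla(f-t)_+,\nabla\ln f\rangle=\int(f-t)_+(-\Delta\ln f)\le\Gamma\int_{f>t}f+\int f\,(-\Delta\ln f-\Gamma)_+ .$$

Average over $V$. The tail $F(t)=\Pr[f_V(\Theta)>t]$ then satisfies $4F(4t)\le F(t)+q$ for $t\ge t_0$. Iterating gives $F(4^jt_0)\le4^{-j}+q/3$. Choosing $1/q\le4^j<4/q$ yields $F(4t_0/q)\le2q$.

The volume of $\mathcal B$ is at most $Q'2^{-d}/t_0$. By conditional independence,
$$\Pr[\Theta\in\mathcal B,\ f_V(\Theta)\le4t_0/q]\le4Q'2^{-d}/q.\qquad∎$$

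### C. Proof of Lemma IV.5

*Step 1: conditional independence.* Let $\bar\zeta_a=\frac1J\sum_j\zeta_{a,j}$, $\xi_{a,j}=\zeta_{a,j}-\bar\zeta_a$ and $\omega_a^\pm=v_a\pm\bar\zeta_a$. The variables $v_a$ and $\bar\zeta_a$ have the same Gaussian law. Hence $\theta^+$, $\theta^-$, the array $\xi$ and all the vectors $\omega_a^\pm\sim\mathcal N(0,2I/J)$ are mutually independent. Learner $(a,\pm)$ holds the vectors $\theta^\pm+\omega_a^\pm\pm\xi_{a,j}$.

Put $V=(\Pi,\xi)$ and $\mathcal H=(V,\theta^+,\theta^-)$. An event $\{\Pi=\pi\}$ is an intersection of events, each depending on the inputs and coins of one party. This has two consequences.

- Given $V$, the vector $\theta^-$ is independent of the collection formed by $\theta^+$ and the inputs and coins of all parties other than the learners $(a,-)$.
- Given $\mathcal H$, the vectors $\omega_a^\pm$ are independent.

Moreover, the density $f_V$ of $\theta^-$ is proportional to
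$$e^{-\|\theta\|^2/(2s^2)}\prod_a\int\phi_a(w)\,e^{-J\|w-\theta\|^2/4}\,dw .$$
Here $\phi_a(w)\in[0,1]$ is the probability that learner $(a,-)$, with inputs $w-\xi_{a,j}$, behaves consistently with $\Pi$. This density is smooth and positive, and it vanishes at infinity. Differentiating twice gives
$$-\Delta\ln f_V(\theta^-)=\frac d{s^2}+\frac J2\sum_a\Big(d-\frac J2\operatorname{Var}(\omega_a^-\mid\mathcal H)\Big).$$

Let $X_a=\sqrt J\,\bar\zeta_a$ and $Y_a=\sqrt{J/2}\,\omega_a^+$. Each is a standard Gaussian vector. Since $\omega_a^+-\omega_a^-=2\bar\zeta_a$, conditional independence gives
$$\frac J2\operatorname{Var}(\omega_a^-\mid\mathcal H)=2\operatorname{Var}(X_a\mid\mathcal H)-\operatorname{Var}(Y_a\mid\mathcal H).$$
Define
$$\hat X_a=\mathbb E[X_a\mid\mathcal H],\qquad U_a=\langle\hat X_a,X_a\rangle-\tfrac12\|\hat X_a\|^2,\qquad F=\sum_a\big(d-2\|X_a\|^2+\|Y_a\|^2\big).$$
As $\mathbb E[U_a\mid\mathcal H]=\frac12\|\hat X_a\|^2$, we obtain
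$$-\Delta\ln f_V(\theta^-)\le\frac d{s^2}+\mathbb E\Big[\frac J2F+2J\sum_aU_a\,\Big|\,\mathcal H\Big].\tag{6}$$

*Step 2: privacy bounds $U_a$.* Fix $a$, and condition on $\theta^\pm$, all the vectors $v_{a'}$, and the vectors $\zeta_{a',j}$ with $a'\ne a$. Let $p_j$ be the law of $\Pi$ given also $\zeta_{a,1},\dots,\zeta_{a,j}$.

Let $k_j\le k$ be the size of group $j$. Changing $\zeta_{a,j}$ changes $2k_j$ inputs, and $e^{2k\epsilon}\le\delta^{-1/3}$. Group privacy and averaging give, for every $O$,
$$p_j(O)\le\delta^{-1/3}p_{j-1}(O)+2k_j\delta^{2/3}.$$
For $O=\{\pi:p_j(\pi)>2\delta^{-1/3}p_{j-1}(\pi)\}$, this implies $p_j(O)\le4k_j\delta^{2/3}$. Since $2\delta^{-1/3}\le e^\Lambda$, the event $\mathcal G=\{p_J(\Pi)\le e^{J\Lambda}p_0(\Pi)\}$ fails with probability at most $q_0=4T\delta^{2/3}$.

For a fixed transcript $\pi$, the vector $\hat X_a$ depends on $(\zeta_{a,j})_j$ only through $\xi$, which is independent of $X_a$. The Gaussian moment generating function thus gives $\mathbb E_\zeta e^{U_a(\pi,\zeta)}=1$. Consequently,
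$$\mathbb E[e^{U_a}\mathbf 1_{\mathcal G}]\le e^{J\Lambda}\sum_\pi p_0(\pi)\,\mathbb E_\zeta e^{U_a(\pi,\zeta)}=e^{J\Lambda}.$$

Off $\mathcal G$ we use $U_a\le\frac12\|X_a\|^2$. Condition (4) implies $d\ge8\Lambda$. By (1) and Cauchy–Schwarz, $\mathbb E[\|X_a\|^2\mathbf 1_{\|X_a\|^2>4d}]\le3d\delta$. Using $(t)_+\le e^t$ on $\mathcal G$, we conclude that
$$\mathbb E(U_a-2J\Lambda)_+\le\delta+\tfrac12(4dq_0+3d\delta)\le3dq_0.\tag{7}$$

*Step 3: conclusion.* Put $\Gamma_0=d/s^2$, so that $4PJ^2\Lambda\le\Gamma_0$ by (4). The summands of $F$ are independent and centered, with variance at most $18d$. Using $(t-\Gamma_0)_+\le t^2/(4\Gamma_0)$, we get
$$\mathbb E\Big(\frac J2F-\Gamma_0\Big)_+\le\frac{18PJ^2d}{16\Gamma_0}\le d.$$
By (7) and the assumption on $\delta$,
$$\mathbb E\Big(2J\sum_aU_a-\Gamma_0\Big)_+\le6JPdq_0\le12nT^2\delta^{2/3}d\le d.$$
With (6) and Jensen's inequality, these bounds verify the hypothesis of Lemma IV.4 for $\Gamma=3d/s^2$ and $q=s^2$. The radius in that lemma is then at least $s\sqrt d/14$.

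By (1) and (4), we have $2\|\bar v\|\le s\sqrt d/28$ except with probability $2e^{-d/4}$. On that event, $\|x-\vartheta\|\le s\sqrt d/100$ and $n/P\le3$ imply
$$\Big\|\Big(\frac nPx-\theta^+\Big)-\theta^-\Big\|<\frac{s\sqrt d}{14}.$$
Consider the points $x$ named by parties other than the learners $(a,-)$. By Step 1, the centers $\frac nPx-\theta^+$ are independent of $\theta^-$ given $V$. Lemma IV.4 bounds the probability of the last display, for any of these points, by $2s^2+8Q2^{-d}/s^2$. Exchanging $+$ and $-$ handles the remaining learners. ∎

### D. Proof of Theorem IV.6

Replacing each loss $f$ by $f(D\,\cdot)/(LD^2)$, we may assume $L=D=1$. We take $c$ small enough throughout and do not optimize constants.

*Step 1: parameters.* Set
$$M=\max\{1,\lfloor10^{-9}K\rfloor\},\qquad\gamma=\frac1{10\sqrt M},\qquad s=\frac1{2B\sqrt M},$$
$$J=\Big\lfloor B\sqrt{\frac{Md}{n\Lambda}}\Big\rfloor,\qquad N=\tau\Big\lfloor\frac{kJ}\tau\Big\rfloor .$$
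We have $k\ge1$ because $\Lambda\ge6$, and $J\ge1$ by (5). Hence $\nu\sqrt M/24\le kJ\le\nu\sqrt M/6$. The assumption on $\tau$ gives $\tau\le kJ$, so $N\ge\nu\sqrt M/48$. Also $MkJ\le\nu K^{3/2}\le T$. Condition (4) holds because
$$2nJ^2\Lambda s^2\le\frac d2,\qquad PJs^2\ge\frac1{24}\sqrt{\frac{nd}{B^2M\Lambda}}\ge\frac1{24\sqrt c}.$$

*Step 2: a decoy input.* Divide the first $MN$ steps into $M$ phases of $N$ steps. In phase $p$, draw an independent copy of (3), with mean $\vartheta_p$. Put $\varsigma=B/(5\sqrt d)$, $y_0=0$ and $y_p=y_{p-1}+\varsigma\vartheta_p$.

A learner with vector $z$ has *center* $w=y_{p-1}+\varsigma z$ and receives the loss $\frac18\|x-\operatorname{proj}_B(w)\|^2$. After the last phase, all centers equal $y_M$. These losses are always admissible. At every step of phase $p$, the centers average to $y_p$.

Draw an independent standard Gaussian $Z$, and set $x^\star=y_M+Z/(4\sqrt d)$ and $u_p=x^\star-y_p$. Each increment $\varsigma\vartheta_p$ is a centered isotropic Gaussian with coordinate variance at most $\varsigma^2s^2=\gamma^2/d$. So $y_p$ has coordinate variance at most $\frac1{100d}$, and that of $u_p$ lies in $[\frac1{16d},\frac1{4d}]$.

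Run the algorithm on the decoy. Call $x$ a *point of phase $p$* if it is a query or a released model in that phase. We claim that the following statements hold together with probability at least $1/2$.

(i) For $0\le p\le M$, we have $\|y_p\|\le\frac15$ and $\frac18\le\|u_p\|\le1$. Every center has norm at most $B$.

(ii) Every point $x$ of every phase $p$ satisfies $\|x-y_p\|\ge\gamma/100$.

(iii) Every such point satisfies $\langle x-y_p,u_p\rangle\le\gamma\|x-y_p\|/800$.

For (i), apply (1) to each $y_p$, $u_p$ and $z$, and note that $\frac15+2\varsigma\sqrt{3d}\le B$. The failure probability is $\mathcal O(nT)e^{-d/4}$.

For (ii), condition on the data of the phases before $p$. The transcript up to the end of phase $p$ is $(\epsilon,\delta)$-differentially private in the vectors $z$ of that phase. Apply Lemma IV.5 to the at most $Q+R\le2Q$ points $(x-y_{p-1})/\varsigma$. Summed over phases, the failure probability is at most
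$$B^{-2}+64B^2M^2Q2^{-d}+2Me^{-d/4}.$$

For (iii), the vector $u_p$ is independent of $y_p$ and of the decoy run up to the end of phase $p$. The failure probability is at most $2QM\exp(-d\gamma^2/800^2)$.

We have $B^{-2}\le1/16$. By (5), all the other terms are arbitrarily small once $c$ is small. This proves the claim.

*Step 3: the case $K<10^9$.* Here $M=1$. Under (i), the decoy is itself an instance with $\frac14$-strongly convex losses, and every round is minimized at $y_1$. By (ii), its regret is at least $N(\gamma/100)^2/8=\Omega(N)$. This is $\Omega(N/\alpha)$ because $1/\alpha\le K<10^9$.

*Step 4: the case $K\ge10^9$.* Let $W_p$ and $H_p$ be given by Lemma IV.3 for $(y_p,u_p)$. Add $W_p$ to every loss of phase $p$, and replace the losses after the last phase by $\frac18\|x-x^\star\|^2$.

Under (i), no center is clipped, so each round average in phase $p$ equals $H_p$ plus a constant. All rounds are therefore minimized at $x^\star=u_0\in\mathcal X$. They satisfy (2) because $\mu\le1/K$. An individual loss of phase $p$ has gradient $\nabla H_p(x)+\frac14(y_p-w)$, whose norm on $\mathcal X$ is at most $\frac54+\frac14(\frac15+B)\le B$. The new input is thus an instance with $C_R=0$. Its losses are $\mu$-strongly convex if $\alpha=1$.

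By (i)–(iii), every point $x$ of phase $p$ satisfies
$$4\langle x-y_p,u_p\rangle\le\tfrac12\|x-y_p\|^2,\qquad\frac{80\|u_p\|^2}K\le\frac{8\cdot10^{-8}}M<\tfrac12\|x-y_p\|^2 .$$
By Lemma IV.3(b), $W_p$ vanishes near every such point. Only losses of phase $p$ can be queried during phase $p$. By induction over queries and messages, the algorithm with the same coins therefore runs identically on the two inputs through phase $M$. Lemma IV.3(b) also shows that its regret on the new instance is at least
$$\frac{MN}{64\cdot32\,\alpha K}=\Omega(N/\alpha).$$

*Step 5: fixing the instance.* In both cases, the instance depends only on the Gaussian vectors, which are independent of the algorithm's coins. For some realization of these vectors, (i)–(iii) hold with probability at least $1/2$ over the coins. Regret is nonnegative, so its expectation on that instance is $\Omega(N/\alpha)=\Omega(\nu\sqrt K/\alpha)$. ∎

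### E. Proof of Theorem IV.7

*Privacy.* On the ball of radius $9D$, gradients have norm at most $B+8LD\le3B$. Given the earlier messages, one loss affects at most $h$ nodes, each by at most $6B/(\tau b_j)$.

We use three facts about zero-concentrated privacy (zCDP) [21]. A Gaussian mechanism with sensitivity $a$ and variance $\sigma^2$ is $a^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\Lambda},\delta)$-differential privacy. Here $\rho=\epsilon^2/(9\Lambda)$, so $\rho+2\sqrt{\rho\Lambda}\le\epsilon$.

*Regret.* If $\bar K<1$, the regret is at most $LD^2T/2\le\Phi(h\nu)$. Assume $\bar K\ge1$, and pad the last epoch with rounds whose losses are $\frac\mu2\|x-x^\star\|^2$.

Write $\mathcal E_r(x)=f^r(x)-\min f^r$ and $c_r=\|x_r^\star-x^\star\|^2$. Smoothness gives $\|\nabla f^r\|^2\le2L\mathcal E_r$. With (2) and $\sqrt{2L\mathcal E_rc_r}\le\frac\alpha2\mathcal E_r+\frac L\alpha c_r$, this yields
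$$\langle\nabla f^r(x),x-x^\star\rangle\ge\frac\alpha2\mathcal E_r(x)+\frac\mu4\|x-x^\star\|^2-\frac{2L}\alpha c_r.\tag{8}$$

*Stability within an epoch.* Condition on $\bar x_j$. Let $F_l$ be the average of $f^r$ over block $l$, and define
$$g_l=\nabla F_l(x_l),\qquad\hat x_l=\bar x_j-\eta\sum_{i<l}g_i,\qquad z_l=\bar x_j-\eta G_l .$$
The noise $e_l=z_l-\hat x_l$ is centered. Writing $\|\cdot\|_2$ for the root mean square norm, we have
$$\|e_l\|_2\le\varrho_j:=\frac{13h\nu}{L\tau Sb_j}.$$

Let $\tilde x_0=\bar x_j$ and $\tilde x_{l+1}=\tilde x_l-\eta\nabla F_l(\tilde x_l)$. This noiseless path is deterministic. Since $\|\nabla F_l(x)\|\le L(\|x\|+D)$, we have $\|\tilde x_l\|+D\le2(1+1/S)^SD$, and so $\|\tilde x_l\|\le4.5D$. In particular $\|x_l-\tilde x_l\|\le\|z_l-\tilde x_l\|$, which gives
$$\|\hat x_{l+1}-\tilde x_{l+1}\|_2+\varrho_j\le(1+1/S)\big(\|\hat x_l-\tilde x_l\|_2+\varrho_j\big).$$
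Therefore $\|\hat x_l-\tilde x_l\|_2\le2\varrho_j$, $\|z_l-\tilde x_l\|_2\le3\varrho_j$ and $\|x_l-\hat x_l\|_2\le5\varrho_j$.

Because $e_l$ is centered,
$$\mathbb E\langle g_l,e_l\rangle=\mathbb E\langle g_l-\nabla F_l(\tilde x_l),e_l\rangle\le3L\varrho_j^2 .$$
Also $\|g_l\|\le10LD$ and
$$\|x_l-z_l\|\le(\|z_l-\tilde x_l\|-4.5D)_+\le\frac{\|z_l-\tilde x_l\|^2}{18D}.$$
Together these give
$$\mathbb E\langle g_l,x_l-\hat x_l\rangle\le8L\varrho_j^2.\tag{9}$$
The absence of $\alpha$ from (9) is what improves $\alpha^{-4/3}$ to $\alpha^{-1}$.

*Progress over an epoch.* Let $A_l=\mathbb E\|\hat x_l-x^\star\|^2$. Let $\bar{\mathcal E}_l$ and $\bar c_l$ be the block averages of $\mathbb E\mathcal E_r(x_l)$ and $c_r$. Expand $A_{l+1}$ and use (8), (9), $2L\eta\le\alpha/2$ and $\mathbb E\|x_l-x^\star\|^2\ge\frac12A_l-25\varrho_j^2$. This gives
$$A_{l+1}\le\Big(1-\frac1{4\kappa S}\Big)A_l+\frac1S\Big(-\frac\alpha{2L}\bar{\mathcal E}_l+\frac4\alpha\bar c_l+20\varrho_j^2\Big).$$
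At the end of the epoch,
$$\mathbb E\|\bar x_{j+1}-x^\star\|^2\le A_S+2\mathbb E\langle\hat x_S-\tilde x_S,e_S\rangle+\varrho_j^2\le A_S+5\varrho_j^2 .$$
Now remove the conditioning. Write $a_j=\mathbb E\|\bar x_j-x^\star\|^2$, and let $\mathcal E^{(j)}$ and $c^{(j)}$ be the corresponding epoch averages. Unrolling gives
$$a_{j+1}\le\Big(1-\frac1{5\kappa}\Big)a_j-\frac\alpha{4L}\mathcal E^{(j)}+\frac4\alpha c^{(j)}+25\varrho_j^2.\tag{10}$$

*Summation.* Multiply (10) by $\lambda_j$ and sum over $j$, so that the terms $a_j$ telescope. Epoch $j$ has $Sb_j\in[\lambda_j,2\lambda_j]$ rounds, and
$$\sum_j\frac1{\lambda_j}\le\frac{\min\{5\kappa,\,1+R/\lambda_0\}}{\lambda_0}\le\frac{5\bar K}{\lambda_0}.$$
Hence
$$\mathbb E\operatorname{Regret}_d\le2\tau\sum_j\lambda_j\mathcal E^{(j)}=\mathcal O\Big(\frac{\tau L}\alpha\Big(\lambda_0D^2+\frac{C_R}\alpha+\frac{h^2\nu^2\bar K}{L^2\tau^2\lambda_0}\Big)\Big).$$
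Substituting $\lambda_0$, $S\le8/\alpha$ and $h\nu D\sqrt{\bar K}=\Phi(h\nu)$ finishes the proof. ∎

### F. Proof of Corollary IV.8

The upper bounds follow from Theorem IV.7 and $\Phi(h\nu)\le h\Phi(\nu)$.

For the lower bounds, fix a unit vector $e$ and let all losses of round $r$ equal $\frac L2\|x-x_r^\star\|^2$. If $x_r^\star=\pm De$ with one random sign for all rounds, the first round costs at least $\tau LD^2/2$ in expectation. If $x_r^\star=\pm\sqrt{C/R}\,e$ with independent signs, then $C_R\le C$ and the expected regret is at least $\tau LC/2$.

This proves the first claim when $\tau LD^2>c\Phi(\nu)$. Otherwise, apply also Theorem IV.6 with $K=K_\star$ and $\alpha=1$, since an instance for $\alpha=1$ is an instance for every $\alpha$. The second claim follows from Theorem IV.6 with the given $\alpha$. ∎

### G. Proof of Theorem IV.9

Normalize $L=D=1$ and take $M$ and $\gamma$ as in Appendix D. Use phases of length
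$$N=\tau\Big\lfloor\frac{\nu^2M}{m\tau}\Big\rfloor\ge\frac{\nu^2M}{2m},$$
so that $MN\le T$. Draw independent increments $y_p-y_{p-1}\sim\mathcal N(0,\gamma^2I/d)$. Let every decoy loss of phase $p$ be $\frac18\|x-y_p\|^2$. Define $x^\star$, $u_p$ and the later losses as before. Statements (i) and (iii) hold as in Appendix D, with $Q=nT$. It remains to prove (ii).

Condition on $y_0,\dots,y_{p-1}$ and on the coins that select queries and models. Let $\mathbf 1_p\in\mathbb R^T$ be the indicator of phase $p$. Up to the end of that phase, each message at time $t$ equals a known function of earlier messages, minus $\frac14(\mathbf C\mathbf 1_p)_t(y_p-y_{p-1})$, plus fresh Gaussian noise.

Cauchy–Schwarz in each row gives $\|\mathbf C\mathbf 1_p\|^2\le mN$, and $n/\sigma^2\le d/\nu^2$. The posterior of $y_p$ given these messages is therefore an isotropic Gaussian with coordinate precision at most
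$$\frac d{\gamma^2}+\frac{nmN}{16\sigma^2}\le\frac d{\gamma^2}+\frac{dM}{16}\le\frac{2d}{\gamma^2}.$$
Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. By (1), every ball of radius $\gamma/100$ thus has posterior mass at most $2e^{-d/4}$. A union bound over the at most $2nT$ points proves (ii).

Steps 3–5 of Appendix D now give expected regret $\Omega(N/\alpha)=\Omega(\nu^2K/(\alpha m))$. Undoing the normalization gives the claim. ∎
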